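# One Matrix Is Not Enough, Two Are: the Limits of Multi-Axis Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-axis Gaussian graphical models aim to learn a graph for every axis of a dataset that is observed only once. We determine when this is possible without sparsity, for well-conditioned models whose axes have comparable lengths and more columns of data than vertices. There is exactly one obstruction: a matrix that shares no axis with another modality. From such a matrix, however large, no method can reliably tell a strong edge from a non-edge, and rotation-equivariant methods such as GmGM fail even on graphs of bounded degree. In every other design, in particular for two matrices with a shared axis, we estimate all edge weights at the optimal parametric rate. The estimator keeps GmGM's eigenvectors, replaces its eigenvalues, and costs only a logarithmic factor more.

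## 1 INTRODUCTION

A data matrix $X$ often has dependent rows as well as dependent columns. The Kronecker-sum model describes this with a row precision matrix $A$ and a column precision matrix $B$. We write $X\sim\mathcal N_{KS}(A,B)$ when $X$ has density proportional to

$$\exp\left(-\tfrac12\operatorname{tr}[AXX^T]-\tfrac12\operatorname{tr}[BX^TX]\right).$$

The nonzero off-diagonal entries of $A$ and $B$ are the edges of two conditional dependency graphs.

Andrew, Westhead and Cutillo (2024) extended this model to collections of matrices and tensors with shared axes. Their algorithm, GmGM, takes the eigenvectors of each precision matrix from a Gram matrix, fits the eigenvalues by maximum likelihood, and thresholds. In its default form it does not use sparsity while fitting, and in applications it sees one sample of each modality.

This raises two questions. Does one sample determine the graphs when sparsity is not used? If so, are the Gram eigenvectors good enough to find them? We show that the first answer depends on whether axes are shared, and that the second answer is yes.

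### 1.1 Notation

Axes are indexed by $\ell$ and modalities by $\gamma$. Axis $\ell$ has length $d_\ell$ and precision matrix $\Psi_\ell$. Place the matricizations $\mathrm{mat}_\ell[\mathcal D^\gamma]$ of all modalities containing $\ell$ side by side, giving a $d_\ell\times m_\ell$ matrix $M_\ell$. We call $m_\ell$ the *effective sample size*. The *effective Gram matrix* is $S_\ell=M_\ell M_\ell^T$, and $V_\ell$ is its matrix of eigenvectors.

All spaces carry the Frobenius inner product. For matrices and linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We write $[S,H]=SH-HS$, $P^\perp=I-P$ and $\Delta_{ij}=e_ie_j^T+e_je_i^T$. Positive constants $c,C$ may change from line to line and never depend on the dimensions.

## 2 PRIOR WORK

Kalaitzis et al. (2013) introduced the Kronecker-sum model. Greenewald, Zhou and Hero (2019) extended it to tensors and proved rates for the penalized likelihood estimator, which Zhou and Greenewald (2024) sharpened. These results assume that every axis is sparse, and they concern one modality. Andrew et al. (2024) study the non-identifiability of the diagonals in the multi-modal model. They also derive an edge test, under the null hypothesis that the whole precision matrix is a multiple of the identity.

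More is known about the Kronecker *product* model, including rates without sparsity (Franks et al., 2021; He and Cheng, 2026). Efron (2009) showed that row and column correlations can mimic each other there. However, the expected row Gram matrix of that model is a multiple of the row covariance whatever the columns do, and this allows estimation from one matrix (Zhou, 2014).

Our proofs borrow several ideas:

- The estimator combines the identity of Stein (1981), the linear equations of score matching (Hyvärinen, 2005; Forbes and Lauritzen, 2015), and a random trace probe (Hutchinson, 1989). Bellec and Zhang (2021) use Stein's identity for debiasing in regression.
- Lemma 2 is the quantum Cheeger argument of Hastings (2007).
- Lemma 6 uses the Gaussian change of variables treated by Üstünel and Zakai (2000).
- The lower bound uses the Hubbard–Stratonovich linearization of a quartic term.

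### 2.1 Unmet need

Under a Kronecker sum, the expected row Gram matrix is $\sum_j(A+b_jI)^{-1}$, where the $b_j$ are the eigenvalues of $B$. So $A$ is seen through an unknown nonlinear function. Moreover, for a matrix with comparable sides, the number of parameters has the same order as the number of observations. To our knowledge, no earlier result says whether edges can be recovered in this situation, or whether sharing an axis changes what can be learned.

## 3 OUR CONTRIBUTIONS

We make three contributions. First, we prove that a matrix with no shared axis does not determine its graphs. Second, we give a minimax-rate estimator for every other design, for each axis whose effective sample size exceeds its length by a constant factor. Third, we show that this rate is attained with the Gram eigenvectors.

### 3.1 The model

We observe one sample of each of several independent modalities,

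$$\mathrm{vec}[\mathcal D^\gamma]\sim\mathcal N\Big(0,\big(\textstyle\bigoplus_{\ell\in\gamma}\Psi_\ell\big)^{-1}\Big).$$

Fix $K\ge2$, $\delta\in(0,1]$ and $\kappa>1$. We assume the following.

- There are at most $K$ modalities, each with between $2$ and $K$ distinct axes.
- All lengths satisfy $\delta d\le d_\ell\le d$.
- Every $\Psi_\ell$ has spectrum in $[1/\kappa,\kappa]$.

Constants may depend on $K,\delta,\kappa$, and $d$ is taken larger than such a constant. Nothing is assumed about sparsity.

A matrix modality is **lone** if neither of its axes occurs in another modality. Its two axes are then also called lone.

### 3.2 A lone matrix

**Theorem 1.** *For every $\varepsilon>0$ there are $c,C,n_0>0$ with the following property. Let $p\ge4$ and $n\ge\max(n_0,\delta p)$. There are priors $\pi_0,\pi_1$ on pairs $(A,B)$, of sizes $p\times p$ and $n\times n$ and with spectra in $[1/\kappa,\kappa]$, such that:*

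1. *Under $\pi_0$, $A_{12}=0$ and $A_{13}\ge c$. The graph of $A$ has four edges, and $|B_{jk}|\le C\sqrt{\log n/n}$ for all $j\ne k$.*
2. *Under $\pi_1$, $A_{13}=0$, $A_{12}\le-c$ and $B=I$.*
3. *The two marginal laws of $X\sim\mathcal N_{KS}(A,B)$ are within $\varepsilon$ in total variation.*

Any rule for deciding which of the two pairs is the edge therefore has error probabilities summing to at least $1-\varepsilon$. Column dependence that is tiny in every entry is enough to move a strong edge of the row graph.

The mechanism is the identity $\|XX^T\|_F=\|X^TX\|_F$. Averaging over a Gaussian perturbation of either precision matrix adds this same quartic term to the log-density. With a second matrix $Y$ on the same rows, perturbing $A$ also creates the term $\langle XX^T,YY^T\rangle$, which the column axes do not produce. This suggests that a shared axis removes the obstruction.

### 3.3 The algorithm

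Let $\ell$ be an axis that is not lone, with $m_\ell\ge(1+\delta)d_\ell$. We select part of the data, written as a vector $x$ with precision matrix $\Omega$. For a matrix $X\sim\mathcal N_{KS}(A,B)$, the corresponding part of $\Omega x$ is $AX+XB$.

We then define a scale $m$, a parameter space $\Theta$, and two linear maps that depend on $x$. The map $\mathcal U$ acts on arrays $Z$ of the same shape as $x$, and $\mathcal T$ acts on $\Theta$. All parameters are symmetric matrices, and $m=d$ except in Case 1.

**Case 1: $\ell$ lies in a modality with at least three axes.** Let $x$ be such a modality of largest order $q$, with $\ell$ listed first, and let $m=d^{q-1}$. Let $\Theta$ consist of tuples $\theta=(H_1,\dots,H_q)$ with $\operatorname{tr}H_j=0$ for $j\ge2$. Set

$$\mathcal UZ=Z,\qquad \mathcal T\theta=\big(\textstyle\bigoplus_jH_j\big)x.$$

**Case 2: $\ell$ lies in at least two modalities, all matrices.** Take $\ell$ as the row axis. Let $X$ be the first matrix, of size $p\times n_1$. Let $Y$ be the others side by side, of size $p\times n_2$. Then $X\sim\mathcal N_{KS}(A,B)$ and $Y\sim\mathcal N_{KS}(A,B')$ are independent. Let $\Theta$ be the traceless $p\times p$ matrices, and set

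$$\mathcal UZ=\frac{\big(XZ_X^T-Z_XX^T,\;YZ_Y^T-Z_YY^T\big)}{\sqrt d},\qquad \mathcal TH=\frac{\big([XX^T,H],\;[YY^T,H]\big)}{\sqrt d}.$$

In the remaining cases, $\ell$ occurs only as the column axis of one $p\times n_1$ matrix $X$, so $p-n_1\ge\delta^2d$. The row axis of $X$ lies in another modality, which we fix.

**Case 3: that modality is a $p\times n_2$ matrix $Y$ with $n_2\le p-\delta d/2$.** Put $\bar X=[X\;Y]$. Let $\Theta$ be the traceless block-diagonal matrices with blocks of sizes $n_1,n_2$. Set

$$\mathcal UZ=\frac{\bar X^TZ-Z^T\bar X}{\sqrt d},\qquad\mathcal TJ=\frac{[\bar X^T\bar X,J]}{\sqrt d}.$$

**Case 4: otherwise.** If the other modality is a matrix $Y$, start from the maps of Case 2 for $(X,Y)$. If it has order $q\ge3$, start from its Case 1 maps for the row axis, multiplied by $\sqrt{d/d^{q-1}}$. Let $H$ denote the parameter of the row axis. Add an $n_1\times n_1$ parameter $J$. Append the component $X^TZ_X/\sqrt d$ to $\mathcal UZ$, and the component $X^T(HX+XJ)/\sqrt d$ to $\mathcal T\theta$.

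In every case, direct substitution gives

$$\mathcal U\,\Omega x=\mathcal T\theta_*. \tag{1}$$

Here $\theta_*\in\Theta$ consists of the relevant true precision matrices, shifted by multiples of the identity. For example, in Case 2 the matrix $B$ cancels:

$$X(AX+XB)^T-(AX+XB)X^T=[XX^T,A].$$

Put $L(x)=(\mathcal T^*\mathcal T)^{-1}\mathcal T^*\mathcal U$, so that $L(x)\Omega x=\theta_*$. The vector $\Omega x$ is unknown, but Stein's identity suggests replacing $L(x)\Omega x$ by the divergence of $L$. One random probe estimates that divergence well enough.

> **The estimator.**
> 1. Draw an independent standard Gaussian array $Z$ with the shape of $x$.
> 2. Compute $\tilde\theta=\frac{d}{ds}L(x+sZ)Z\,\big|_{s=0}$, and let $\tilde\Psi_\ell$ be its block for axis $\ell$. Use zero if $\mathcal T$ is not injective.
> 3. Return $\hat\Psi_\ell=V_\ell\hat\Lambda_\ell V_\ell^T$, where $\hat\Lambda_\ell$ is the diagonal part of $V_\ell^T\tilde\Psi_\ell V_\ell$.

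There is no penalty parameter, and $\kappa$ need not be known.

**Theorem 2.** *Suppose that $\ell$ is not lone and $m_\ell\ge(1+\delta)d_\ell$. There is an event $\mathcal G$ of probability at least $1-Ce^{-cd}$ such that, for every traceless symmetric $E$ with $\|E\|_F\le1$ and every $t\in[0,1]$,*

$$\mathbb P\big(\mathcal G\text{ and }|\langle E,\hat\Psi_\ell-\Psi_\ell\rangle|>t\big)\le2e^{-cm_\ell t^2}.$$

*In particular, with probability at least $1-1/d$,*

$$\max_{i\ne j}|(\hat\Psi_\ell-\Psi_\ell)_{ij}|\le C\sqrt{\log d/m_\ell}. \tag{2}$$

*No estimator attains a smaller order in (2), even if all other axes are known.*

## 4 RESULTS

Theorems 1 and 2 give a dichotomy for axes with $m_\ell\ge(1+\delta)d_\ell$. The minimax entrywise error is of constant order if the axis is lone, and of order $\sqrt{\log d/m_\ell}$ otherwise. We now state what this means for graph recovery.

Call an estimator *equivariant* if $\hat A(UXV^T)=U\hat A(X)U^T$ for all orthogonal $U,V$. This covers every estimator that keeps the Gram eigenspaces and computes its eigenvalues from the Gram eigenvalues. It includes GmGM's maximum likelihood estimate whenever that exists, as well as its low-rank truncations. For such methods, a sparse truth does not help.

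**Corollary 1.** *In the setting of Theorem 1, let $\hat A$ be equivariant. There are a diagonal $B$ and an $A$ of maximum degree at most six, both with spectra in $[1/\kappa,\kappa]$, with the following property. Some vertex has an edge of magnitude at least $c$ and a non-edge such that, with probability at least $(1-\varepsilon)/2$, the entry of $|\hat A|$ at the non-edge is at least its entry at the edge.*

On this event no threshold, global or per vertex, separates the two pairs. The situation for the other designs follows at once from (2).

**Corollary 2.** *In the setting of Theorem 2, suppose that all edges of $\Psi_\ell$ have magnitude greater than twice the bound in (2). Thresholding $\hat\Psi_\ell$ at that bound recovers the graph exactly with probability at least $1-1/d$. No condition on the degrees of any axis is needed.*

For illustration, the 10x Genomics dataset in the GmGM paper has 2359 cells, 5350 genes and 12485 peaks. With RNA alone, the cell axis is lone. With both modalities, it has the shape covered by Theorem 2.

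## 5 LIMITATIONS AND FUTURE WORK

Theorem 2 assumes Gaussian data, bounded spectra and comparable axis lengths. It says nothing about axes with $m_\ell<d_\ell$, whose effective Gram matrices are singular. We have not optimized the constants or run experiments.

The priors in Theorem 1 use dense perturbations. The theorem therefore does not rule out methods that exploit exact sparsity, and Corollary 1 does not cover L1 penalties, which are not equivariant. We also do not decide whether the maximum likelihood eigenvalues could replace ours in Theorem 2.

## 6 CONCLUSION

Without sparsity, sharing an axis decides whether a data matrix determines its graphs. A lone matrix confounds its two axes. In every other design, each axis with enough data can be learned at the rate available if the other axes were known, using the eigenvectors that GmGM already computes.

## References

- Andrew, B., Harris, E. L., Poulter, J. A., Westhead, D. R. and Cutillo, L. (2024). Making multi-axis Gaussian graphical models scalable to millions of cells. arXiv:2407.19892.
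- Andrew, B., Westhead, D. R. and Cutillo, L. (2024). GmGM: a fast multi-axis Gaussian graphical model. *AISTATS*. arXiv:2211.02920.
- Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.
- Bobkov, S. and Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10.
- Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.
- Forbes, P. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra Appl.* 473.
- Franks, C., Oliveira, R., Ramachandran, A. and Walter, M. (2021). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. arXiv:2110.07583.
- Greenewald, K., Zhou, S. and Hero, A. (2019). Tensor graphical lasso (TeraLasso). *J. R. Stat. Soc. B* 81.
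- Hastings, M. (2007). Random unitaries give quantum expanders. *Phys. Rev. A* 76.
- He, H. and Cheng, G. (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.
- Hutchinson, M. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 18.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Kalaitzis, A., Lafferty, J., Lawrence, N. and Zhou, S. (2013). The bigraphical lasso. *ICML*.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Szarek, S. (1998). Metric entropy of homogeneous spaces. *Banach Center Publ.* 43.
- Üstünel, A. S. and Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
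- Zhou, S. (2014). Gemini: graph estimation with matrix variate normal instances. *Ann. Statist.* 42.
- Zhou, S. and Greenewald, K. (2024). Sharper rates of convergence for the tensor graphical lasso estimator. *ISIT*.

# Supplementary Material

## A PROOFS

We use four standard facts. For the first two and the volumetric net bound, see Vershynin (2018).

- **(F1)** A centered Gaussian $r\times n$ matrix with covariance at most $CI$ has norm at most $R\sqrt{r+n}$ with probability at least $1-e^{-(r+n)}$, where $R=R(C)$.
- **(F2)** If $x$ is centered Gaussian with covariance at most $CI$, then $|x^TMx-\mathbb Ex^TMx|\le C'(\sqrt u\|M\|_F+u\|M\|)$ with probability at least $1-2e^{-u}$.
- **(F3)** For $0<\eta\le1$, the unit ball or sphere of a norm on $\mathbb R^N$ has an $\eta$-net of size at most $(3/\eta)^N$. The rank-$k$ orthogonal projections on $\mathbb R^r$ have an $\eta$-net in operator norm of size at most $(C/\eta)^{k(r-k)}$ (Szarek, 1998).
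- **(F4)** For a probability density $e^{-\Phi}$ on a convex set with $\nabla^2\Phi\succeq I$, every $a$-Lipschitz $f$ satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2a^2/2}$ (Bobkov and Ledoux, 2000).

### A.1 A lone matrix

**Proof of Theorem 1.** Put $\alpha=(1-1/\kappa)/4$, $\zeta=\alpha^2/16$ and

$$A_0=I+\alpha(\Delta_{14}+\Delta_{24}+\Delta_{34}).$$

Since $\|A_0-I\|=\sqrt3\alpha$, every symmetric matrix within $\zeta$ of $A_0$ or of $I$ has spectrum in $[1/\kappa,\kappa]$. The $(1,2)$ and $(1,3)$ entries of $(A_0+I)^{-1}$ equal $\alpha^2/(8-6\alpha^2)\ge2\zeta$. By the resolvent identity,

$$\|A-A_0\|\le\zeta\quad\Longrightarrow\quad[(A+I)^{-1}]_{12},\;[(A+I)^{-1}]_{13}\ge\zeta. \tag{3}$$

Take $R=R(\kappa)$ from (F1), and let $\mathcal K=\{X:\|X\|\le R\sqrt{p+n}\}$. Let $t=\tau/(p+n)$, where $\tau>0$ is a small constant chosen in terms of $\kappa$ and $\varepsilon$. Other constants below may depend on $\tau$. Write $S=XX^T$. Let $\Pi S=S-S_{13}\Delta_{13}$ be the orthogonal projection onto symmetric matrices whose $(1,3)$ entry vanishes.

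Let $W$ and $W'$ be independent symmetric matrices of sizes $p$ and $n$, with densities proportional to $e^{-\|\cdot\|_F^2/2}$. They are independent of $X$.

*Scenario 1.* Draw $X$ from

$$Q_1(dX)\propto1_{\mathcal K}\exp\left(-\tfrac12\operatorname{tr}[(A_0+I)S]+\tfrac t8\|\Pi S\|_F^2\right)dX,$$

and set $A=A_0+\Pi(-\tfrac t2S+\sqrt t\,W)$ and $B=I$. In the joint density of $(X,A)$ the quartic terms cancel, leaving a multiple of

$$1_{\mathcal K}\exp\left(-\tfrac12\operatorname{tr}[(A+I)S]-\tfrac1{2t}\|A-A_0\|_F^2\right).$$

So whenever $\|A-A_0\|\le\zeta$, the law of $X$ given $A$ is $\mathcal N_{KS}(A,I)$ conditioned on $\mathcal K$. By (F1), this conditioning changes the law by at most $e^{-n}$ in total variation.

On $\mathcal K$ we have $t\|S\|\le\tau R^2$. Also $\sqrt t\|W\|$ is at most an absolute constant times $\sqrt\tau$, with probability $1-C/n$. For small $\tau$, therefore, $\|A-A_0\|\le\zeta$ with probability $1-C/n$.

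Under $\mathcal N_{KS}(A,I)$ the columns are independent $\mathcal N(0,(A+I)^{-1})$. By (3), Chebyshev's inequality and a Gaussian union bound, with $Q_1$-probability $1-C/n$,

$$S_{12},\,S_{13}\ge\zeta n/2,\qquad\max_{j\ne k}|(X^TX)_{jk}|\le C\sqrt{n\log n}. \tag{4}$$

Since $n\ge\delta p$, we get $A_{12}=-\frac t2S_{12}+\sqrt tW_{12}\le-c$ with probability $1-C/n$. By construction $A_{13}=0$. As $|S_{13}|\le Cn$ on $\mathcal K$, we also get $\mu:=\mathbb E_{Q_1}S_{13}\ge cn$.

*Scenario 0.* Let $A_*=A_0+\frac{t\mu}2\Delta_{13}$. Then $(A_*)_{12}=0$, $(A_*)_{13}\ge c$ and $\|A_*-A_0\|\le\tau R^2/2\le\zeta$. Draw $X$ from

$$Q_0(dX)\propto1_{\mathcal K}\exp\left(-\tfrac12\operatorname{tr}[(A_*+I)S]+\tfrac t8\|S\|_F^2\right)dX,$$

and set $A=A_*$ and $B=I-\frac t2X^TX+\sqrt t\,W'$. Because $\|S\|_F=\|X^TX\|_F$, the quartic terms cancel again. Whenever $\|B-I\|\le\zeta$, the law of $X$ given $B$ is $\mathcal N_{KS}(A_*,B)$ conditioned on $\mathcal K$. As before, this event has probability $1-C/n$.

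*Comparison.* Since $\|S\|_F^2=\|\Pi S\|_F^2+2S_{13}^2$,

$$\frac{dQ_0}{dQ_1}\propto\exp\left(\tfrac t4(S_{13}-\mu)^2\right).$$

The second derivative of $\|\Pi S\|_F^2$ in a direction $Z$ is

$$2\|\Pi(ZX^T+XZ^T)\|_F^2+4\langle\Pi S,ZZ^T\rangle\le16\|X\|^2\|Z\|_F^2.$$

Hence the negative log-density of $Q_1$ has Hessian at least $(\frac32-2\tau R^2)I\succeq I$ on the convex set $\mathcal K$. On this set $S_{13}$ is $R\sqrt{2(p+n)}$-Lipschitz. Apply (F4) and integrate over $\lambda\sim\mathcal N(0,t/2)$ to obtain

$$\mathbb E_{Q_1}\exp\left(\tfrac t4(S_{13}-\mu)^2\right)\le(1-\tau R^2)^{-1/2}.$$

Thus $dQ_0/dQ_1\ge\sqrt{1-\tau R^2}$, and $\mathrm{TV}(Q_0,Q_1)\le\tau R^2$. In particular, (4) holds with $Q_0$-probability at least $1-\tau R^2-C/n$. This gives the stated bound on the off-diagonal entries of $B$ with such a probability.

Let $\pi_i$ be the law of $(A,B)$ in scenario $i$, conditioned on the stated properties of $(A,B)$ and on the bounds by $\zeta$ above. The marginal law of $X$ under $\pi_1$ is within $C/n$ of $Q_1$. Under $\pi_0$ it is within $\tau R^2+C/n$ of $Q_0$. The two marginals are therefore within $2\tau R^2+C/n$, which is at most $\varepsilon$ for small $\tau$ and large $n_0$. ∎

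**Proof of Corollary 1.** Apply Theorem 1 to the event $|\hat A_{12}|\ge|\hat A_{13}|$. This yields a pair $(A,B)$ at which the wrong ranking has probability at least $(1-\varepsilon)/2$.

Build an orthonormal basis starting with $u_1=e_1$, $u_2=e_2$, $u_3=e_3$, choosing $u_{j+3}$ so that $Au_j\in\mathrm{span}(u_1,\dots,u_{j+3})$. In this basis $A$ has bandwidth three, and its leading $3\times3$ block is unchanged. Also diagonalize $B$. By equivariance, these changes of basis do not affect the law of the leading $3\times3$ block of $\hat A$. ∎

### A.2 Small commutators

The main step towards Theorem 2 is to show that $\mathcal T$ is well conditioned. We begin with a small-ball estimate whose exponent has to be tracked exactly.

**Lemma 1.** *Let $M$ be a centered Gaussian $r\times n$ matrix whose covariance has spectrum in $[c,C]$, with $r,n\le Cd$. Let $P$ be a fixed projection of rank $1\le k<r$, and put*

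$$\varphi(n)=\#\{(i,j):1\le i\le k,\ 1\le j\le r-k,\ i+j\le n\}.$$

*Then for all $\eta>0$,*

$$\mathbb P\big(\|P^\perp MM^TP\|_F\le\eta d\sqrt k\big)\le C^{kd}\eta^{\varphi(n)}.$$

*Proof.* Rotate so that $P$ selects the first $k$ rows $M_1$, and call the remaining rows $M_2$. With $s=1/(\eta^2d)$, the probability is at most

$$e^{kd/2}\,\mathbb E\exp\big(-\tfrac s2\|M_2M_1^T\|_F^2\big).$$

Given $M_1$, the matrix $M_2$ is Gaussian with covariance at least $cI$. Whatever its mean, the conditional expectation is at most $\det(I+csM_1M_1^T)^{-(r-k)/2}$. The density of $M_1$ is at most $C^{kn}$ times that of a fixed multiple of a standard Gaussian $k\times n$ matrix $G$. So it suffices to bound $\mathbb E\det(I+uGG^T)^{-(r-k)/2}$ for $u=c/(\eta^2d)$.

Let $\xi_i$ be the squared distance of row $i$ of $G$ from the span of the earlier rows. The $\xi_i$ are independent, and $\xi_i\sim\chi^2_{n-i+1}$ for $i\le n$. Each principal minor of $GG^T$ is at least the product of the corresponding $\xi_i$. Summing over minors gives $\det(I+uGG^T)\ge\prod_i(1+u\xi_i)$.

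Put $a=a_i=\min(r-k,(n-i)_+)$ and $\nu=n-i+1$. If $a=0$, bound the $i$th factor of the expectation by one. Otherwise $1\le a\le\nu-1$, and

$$\mathbb E(1+u\xi_i)^{-(r-k)/2}\le\mathbb E(u\xi_i)^{-a/2}=(2u)^{-a/2}\frac{\Gamma(\frac{\nu-a}2)}{\Gamma(\frac\nu2)}\le\frac{\pi\,\eta^a(Cd)^{a/2}}{\Gamma(a/2)}\le C^d\eta^a.$$

Here we used that the beta function at $(\frac{\nu-a}2,\frac a2)$ is at most $\pi$, and that $y^z/\Gamma(z+1)\le e^y$. Finally, $\sum_ia_i=\varphi(n)$. ∎

**Lemma 2.** *Let $\{S^\gamma\}$ be one or two symmetric $r\times r$ matrices of norm at most $Cd$. Let $H$ be traceless and symmetric, with orthonormal eigenbasis $(v_i)$. Suppose that*

$$\sum_\gamma\|P^\perp S^\gamma P\|_F^2\ge cd^2k \tag{5}$$

*whenever $P$ projects onto the span of $k\le r/2$ of the $v_i$. Then $\sum_\gamma\|[S^\gamma,H]\|_F^2\ge c'd^2\|H\|_F^2$.*

*Proof.* Put $w_{ij}=\sum_\gamma(v_i^TS^\gamma v_j)^2$, so that $\sum_jw_{ij}\le Cd^2$. If $h_i$ are the eigenvalues of $H$, the left side of the conclusion is $\sum_{i,j}w_{ij}(h_i-h_j)^2$.

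Let $f\ge0$ be supported on at most $r/2$ indices. Apply (5) to the level sets of $f^2$, and then use Cauchy–Schwarz:

$$cd^2\|f\|^2\le\sum_{i<j}w_{ij}|f_i^2-f_j^2|\le Cd\,\|f\|\Big(\sum_{i<j}w_{ij}(f_i-f_j)^2\Big)^{1/2}.$$

Use this for the positive and negative parts of $h-\mathrm{median}(h)$. Since $\sum_ih_i=0$, we have $\|h-\mathrm{median}(h)\|\ge\|H\|_F$. ∎

**Lemma 3.** *Let $X,Y$ be independent Kronecker-sum matrices as in Section 3.3, with $n_1,n_2\ge\delta d$. Put $\beta=\delta^2/2$. Each of the following holds with probability at least $1-Ce^{-cd}$.*

*(a) If $n_1+n_2\ge p+\beta d$, then every traceless symmetric $H$ satisfies*

$$\|[XX^T,H]\|_F^2+\|[YY^T,H]\|_F^2\ge cd^2\|H\|_F^2.$$

*(b) If $n_1,n_2\le p-\beta d$, then every traceless symmetric block-diagonal $J$ satisfies*

$$\|[\bar X^T\bar X,J]\|_F^2\ge cd^2\|J\|_F^2.$$

*Proof.* By (F1) we may work on the event $\|X\|,\|Y\|\le C\sqrt d$. By Lemma 2 it suffices to prove (5). In (a) we need it for all projections of rank $k\le r/2$, with $r=p$. In (b) we need it for block-diagonal projections with block ranks $k_1+k_2=k\le r/2$, with $r=n_1+n_2$.

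For fixed ranks, (F3) gives an $\eta$-net of size at most $(C/\eta)^N$, where

$$N=k(p-k)\ \text{ in (a)},\qquad N=k_1(n_1-k_1)+k_2(n_2-k_2)\ \text{ in (b)}.$$

If $P'$ is a net point within $\eta$ of $P$, then $\|P-P'\|_F\le\eta\sqrt{2k}$. Hence if the left side of (5) is at most $\eta^2d^2k$ at $P$, it is at most $C\eta^2d^2k$ at $P'$.

By Lemma 1, this has probability at most $C^{kd}\eta^{N'}$ for each $P'$. In (a), independence gives $N'=\varphi(n_1)+\varphi(n_2)$. In (b), taking $M=\bar X^T$ gives $N'=\varphi(p)$. We claim that

$$N'-N\ge ckd. \tag{6}$$

Given (6), the union bound over the net is $C^{kd}\eta^{ckd}\le e^{-kd}$ for a small constant $\eta$. Summing over the ranks then finishes the proof.

To prove (6), we use the reflection $(i,j)\mapsto(k+1-i,\,r-k+1-j)$ of the rectangle in Lemma 1. It sends $i+j$ to $r+2-(i+j)$.

*Proof of (6) in (a).* By reflection, $\varphi(n_2)$ counts the cells with $i+j\ge p+2-n_2$. These cells and those with $i+j\le n_1$ cover the rectangle. So $N'-N$ counts the cells with $p+2-n_2\le i+j\le n_1$.

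The number of values of $i+j$ in this range that lie in $[2,p]$ is

$$w=\min(p,\,n_1,\,n_2,\,n_1+n_2-p)-1\ge cd.$$

The value $v$ is taken by $\min(v-1,k,p+1-v)$ cells. For at least $w/2$ of the values, this number is at least $\min(k,w/4)\ge ck$. This proves (6).

*Proof of (6) in (b).* The count is symmetric in the two blocks, so assume $n_1\le n_2$. Put $k'=\min(k,n_1)$. Since $2k\le n_1+n_2$, we have $n_2-n_1-2k\ge-2k'$. Therefore

$$k(r-k)-N=kn_1+k_1(n_2-n_1-2k)+2k_1^2\ge kn_1-\tfrac12k'^2\ge\int_0^k(n_1-y)_+\,dy.$$

By reflection,

$$k(r-k)-N'\le\sum_{i=1}^k(r-p+1-i)_+\le\int_0^k(r-p+1-y)_+\,dy.$$

Now $n_1-(r-p+1)=p-n_2-1\ge cd$. The first integrand is thus at least the second everywhere, and exceeds it by at least $cd$ for $y\le n_1/2$. Since $\min(k,n_1/2)\ge ck$, (6) follows. ∎

### A.3 Conditioning

Let $\mathcal G_b$ be the open set of $x$ on which two conditions hold: each of the matrices $X,Y$ that is used has norm less than $b\sqrt d$, and all singular values of $\mathcal T$ on $\Theta$ lie in $(\sqrt m/b,\,b\sqrt m)$.

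**Lemma 4.** *For some constant $b$, we have $\mathbb P(x\in\mathcal G_b)\ge1-Ce^{-cd}$.*

*Proof.* The bounds on $X$ and $Y$ follow from (F1). They imply the upper bounds for all matrix components of $\mathcal T$. In Cases 2 and 3, the lower bound is Lemma 3.

*Case 1.* Put $\Omega_\theta=\bigoplus_jH_j$, so that $\|\mathcal T\theta\|^2=x^T\Omega_\theta^2x$. The summands of $\Omega_\theta$ are orthogonal, because all but one of the $H_j$ are traceless. Hence $\mathbb E\|\mathcal T\theta\|^2$ lies between $cm\|\theta\|^2$ and $Cm\|\theta\|^2$. We show that the fluctuation is $o(m)$ uniformly over unit $\theta$, with failure probability $Ce^{-cd}$.

Let $S^{(j)}$ be the Gram matrix of $x$ on axis $j$. The square terms of $\Omega_\theta^2$ contribute $\operatorname{tr}[H_j^2S^{(j)}]$. Using (F2) with $u=Cd$ over a net of the sphere gives $\|S^{(j)}-\mathbb ES^{(j)}\|\le C\sqrt{dm}$, which bounds their fluctuation.

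For a cross term, let $\rho(H,H')$ be the centered quadratic form in $x$ of the matrix $H\otimes H'\otimes I$. This matrix has operator norm $\|H\|\|H'\|$, and Frobenius norm at most $\sqrt{m/d}\,\|H\|_F\|H'\|_F$. Let $\mathcal B$ be the Frobenius unit ball of symmetric matrices, and let $\mathcal B_0=\{H\in\mathcal B:\|H\|\le d^{-1/4}\}$. Take $\frac14$-nets of these bodies in their own norms, and apply (F2) with $u=Cd^2$. By bilinearity,

$$|\rho|\le C(\sqrt{dm}+d^{7/4})\quad\text{on }\mathcal B_0\times\mathcal B\text{ and on }\mathcal B\times\mathcal B_0.$$

Nets of two spheres, with $u=Cd$, give $|\rho(vv^T,v'v'^T)|\le C\sqrt m$ for all unit vectors $v,v'$.

Split any $H\in\mathcal B$ according to whether its eigenvalues exceed $d^{-1/4}$ in magnitude. One part lies in $\mathcal B_0$, and the other has nuclear norm at most $d^{1/4}$. Hence $|\rho|\le C(\sqrt{dm}+d^{7/4})$ on $\mathcal B\times\mathcal B$. This is $o(m)$, since $m\ge d^2$.

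*Case 4.* If the other modality is a matrix, then $n_1+n_2>p+\delta d/2$ and Lemma 3(a) applies. Otherwise Case 1 applies. Either way, all components of $\theta$ except $J$ have norm at most $C\|\mathcal T\theta\|/\sqrt d$. The appended component then gives $\|X^TXJ\|_F\le C\sqrt d\,\|\mathcal T\theta\|$.

It remains to show that $X^TX\succeq cdI$. For a fixed unit vector $v$, the vector $Xv$ has covariance at least $cI$, so $\mathbb P(\|Xv\|\le C\eta\sqrt d)\le(C'\eta)^p$. A union bound over an $\eta$-net of the sphere gives $C^d\eta^{p-n_1}\le e^{-d}$ for a small constant $\eta$. Together with $\|X\|\le C\sqrt d$, this proves the claim. ∎

Fix this $b$, and let $\mathcal G$ be the event $x\in\mathcal G_b$.

### A.4 Concentration

A dot denotes the derivative with respect to $x$ in the direction $Z$.

**Lemma 5.** *Suppose that the matrices $X,Y$ used have norm at most $2b\sqrt d$. Then $\|\mathcal U\|\le C$. Moreover, for unit $\theta$ and $w$, each of the linear maps*

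$$Z\mapsto\dot{\mathcal T}\theta,\qquad Z\mapsto\dot{\mathcal T}^*w,\qquad Z\mapsto\sqrt m\,\dot{\mathcal U}^*w$$

*has operator norm at most $C$ and Frobenius norm at most $C\sqrt m$.*

*Proof.* The bound on $\mathcal U$ is immediate. A map $Z\mapsto M_1ZM_2$ has operator norm $\|M_1\|\|M_2\|$ and Frobenius norm $\|M_1\|_F\|M_2\|_F$.

In the matrix components, each of our three maps is a bounded sum of such maps, up to transposes and orthogonal projections. One of $M_1,M_2$ contains a block of $\theta$ or $w$, whose Frobenius norm is at most one. The only other factor, apart from identities, is a data matrix divided by $\sqrt d$, and it is absent from the third map. So one of $M_1,M_2$ has Frobenius norm at most $C$. The other has operator norm at most $C$, and hence Frobenius norm at most $C\sqrt d$.

In a tensor component, $\dot{\mathcal U}=0$ and $\dot{\mathcal T}\theta=(\bigoplus_jH_j)Z$. Also, $\dot{\mathcal T}^*w$ is a projection of $(\mathrm{mat}_j[w]\,\mathrm{mat}_j[Z]^T)_j$. These maps have operator norm at most $C$ and Frobenius norm at most $Cd^{(q-1)/2}$. The rescaling in Case 4 reduces the latter bound to $C\sqrt d$. ∎

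**Lemma 6.** *Let $x\sim\mathcal N(0,\Omega^{-1})$, and let $Z$ be an independent standard Gaussian. Let $F$ be a Lipschitz vector field with $\|F\|\le a$, $\|\nabla F\|_F\le a$ and $\|\nabla F\|\le a'$ almost everywhere. For $|\lambda|\le1/(4a')$,*

$$\mathbb E\exp\big(\lambda\langle Z,\nabla F(x)Z\rangle-\lambda\langle F(x),\Omega x\rangle\big)\le\exp\big((3+\|\Omega\|/2)\lambda^2a^2\big).$$

*Proof.* For $\|M\|\le\frac12$, the power series of the logarithm gives $\log\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$. Apply this to the symmetric part of $-2\lambda\nabla F$ to get

$$\mathbb E_Z\,e^{\lambda\langle Z,\nabla FZ\rangle}\le e^{\lambda\operatorname{div}F+2\lambda^2a^2}.$$

The map $x\mapsto x+\lambda F(x)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives

$$1=\mathbb E\left[\det(I+\lambda\nabla F)\,e^{-\lambda\langle F,\Omega x\rangle-\lambda^2\langle F,\Omega F\rangle/2}\right]\ge e^{-(1+\|\Omega\|/2)\lambda^2a^2}\,\mathbb E\,e^{\lambda\operatorname{div}F-\lambda\langle F,\Omega x\rangle}.$$

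Combining the two displays proves the lemma. ∎

**Lemma 7.** *For traceless symmetric $E$ with $\|E\|_F\le1$, and for $|\lambda|\le cm$,*

$$\mathbb E\big[1_{\mathcal G}\,e^{\lambda\langle E,\tilde\Psi_\ell-\Psi_\ell\rangle}\big]\le e^{C\lambda^2/m}.$$

*Proof.* Regard $E$ as an element of $\Theta$ by placing it in the block of axis $\ell$. Since it is traceless, $\langle E,\theta_*\rangle=\langle E,\Psi_\ell\rangle$. On $\mathcal G_{2b}$ define

$$\mathcal L=\mathcal T^*\mathcal T,\qquad h=\mathcal L^{-1}E,\qquad w=\mathcal Th,\qquad F=\mathcal U^*w=L(x)^*E.$$

By (1) and the definition of $\tilde\theta$,

$$\langle E,\tilde\Psi_\ell-\Psi_\ell\rangle=\langle Z,\nabla F(x)Z\rangle-\langle F(x),\Omega x\rangle. \tag{7}$$

We have $\|h\|\le C/m$, $\|w\|\le C/\sqrt m$ and $\|F\|\le C/\sqrt m$. Differentiating $w=\mathcal Th$ and $\mathcal T^*w=E$ gives

$$\dot F=\dot{\mathcal U}^*w+\mathcal U^*\left[(I-\mathcal T\mathcal L^{-1}\mathcal T^*)\dot{\mathcal T}h-\mathcal T\mathcal L^{-1}\dot{\mathcal T}^*w\right].$$

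Here $I-\mathcal T\mathcal L^{-1}\mathcal T^*$ is an orthogonal projection, and $\|\mathcal T\mathcal L^{-1}\|\le C/\sqrt m$. Lemma 5 therefore yields $\|\nabla F\|\le C/m$ and $\|\nabla F\|_F\le C/\sqrt m$ on $\mathcal G_{2b}$.

We now cut off $F$. By Lemma 5, $x\mapsto\mathcal T$ is $C$-Lipschitz in operator norm on the convex set where $\|X\|,\|Y\|\le2b\sqrt d$. Also $m=d$ whenever a matrix is used. So for small $c_1$, the closed $c_1\sqrt m$-neighborhood of $\mathcal G_b$ lies in $\mathcal G_{2b}$. Put

$$\chi(x)=\Big(1-\frac{\mathrm{dist}(x,\mathcal G_b)}{c_1\sqrt m}\Big)_+.$$

The field $\chi F$, extended by zero, is Lipschitz. Its derivative has one extra term, of rank one and norm at most $C/m$. It thus satisfies Lemma 6 with $a=C/\sqrt m$ and $a'=C/m$. Since $\chi F=F$ on the open set $\mathcal G_b$, the claim follows from (7). ∎

### A.5 The Gram eigenvectors

**Proof of Theorem 2.** Since $m_\ell\ge d_\ell$, the eigenvalues of $S_\ell$ are almost surely positive and distinct. For a sign vector $\sigma$, put $R_\sigma=V_\ell\,\mathrm{diag}(\sigma)V_\ell^T$, with the eigenvalues in decreasing order. Averaging over all $\sigma$ gives

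$$\hat\Psi_\ell=\mathrm{avg}_\sigma\,R_\sigma\tilde\Psi_\ell R_\sigma.$$

Fix $\sigma$, and apply $R_\sigma$ along axis $\ell$ to all the data and to $Z$. We claim that this preserves their joint law.

Write $M_\ell=S_\ell^{1/2}O$, where $O$ has orthonormal rows. Lebesgue measure on $M_\ell$ is invariant under right multiplication by orthogonal matrices, so it makes $O$ uniform given $S_\ell$. As $R_\sigma$ commutes with $S_\ell$, our map sends $(S_\ell,O)$ to $(S_\ell,R_\sigma O)$. It therefore preserves Lebesgue measure. It also preserves the effective Gram matrix of every axis, and hence the density of the data. Finally, the rotated $Z$ is still standard Gaussian given the data. This proves the claim.

In all four cases, rotating axis $\ell$ conjugates $\mathcal U$ and $\mathcal T$ by isometries and preserves $\Theta$. It therefore preserves $\mathcal G$ and sends $\tilde\Psi_\ell$ to $R_\sigma\tilde\Psi_\ell R_\sigma$. Hence $(1_{\mathcal G},R_\sigma\tilde\Psi_\ell R_\sigma)$ has the same law as $(1_{\mathcal G},\tilde\Psi_\ell)$. By Jensen's inequality and Lemma 7,

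$$\mathbb E\big[1_{\mathcal G}\,e^{\lambda\langle E,\hat\Psi_\ell-\Psi_\ell\rangle}\big]\le e^{C\lambda^2/m}\qquad\text{for }|\lambda|\le cm.$$

In every case $cm\le m_\ell\le Cm$. Taking $\lambda=\pm c'mt$ for a small $c'$ gives the tail bound. A union bound over $E=\Delta_{ij}/2$, together with Lemma 4, gives (2).

For optimality, set all other precision matrices to $I$, and consider $\Psi_\ell=I+\omega\Delta_{1j}$ for $2\le j\le d_\ell$. The pairwise Kullback–Leibler divergences of the data are at most $Cm_\ell\omega^2$. For $\omega=c\sqrt{\log d/m_\ell}$, Fano's inequality shows that every rule misidentifies $j$ with probability at least $\frac12$ on average. An entrywise error below $\omega/2$ would identify $j$. ∎

## B ASYMPTOTIC COMPLEXITY

Differentiating the normal equations shows that Step 2 of the estimator consists of two linear systems:

$$\mathcal L\theta^\circ=\mathcal T^*\mathcal UZ,\qquad\mathcal L\tilde\theta=\dot{\mathcal T}^*(\mathcal UZ-\mathcal T\theta^\circ)+\mathcal T^*(\dot{\mathcal U}Z-\dot{\mathcal T}\theta^\circ).$$

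Let $q$ be the largest order of a modality used. Applying $\mathcal T$, $\mathcal U$, their derivatives or their adjoints costs $O(d^{q+1})$ operations. On $\mathcal G$, the condition number of $\mathcal L$ is at most $b^4$. Conjugate gradients therefore reach any fixed inverse-polynomial relative accuracy in $O(\log d)$ iterations. Step 3 needs one eigendecomposition.

The total cost per axis is $O(d^{q+1}\log d)$. For collections of matrices this is $O(d^3\log d)$, compared with $O(d^3)$ for GmGM's Gram matrices and eigendecompositions.
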